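# Enclosing a Test Point With Polynomially Many Nearest Neighbors Takes Superexponentially Many Samples From Any Log-Concave Density

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gupta, Garcia, and Chin proposed fitting a local linear model to the fewest nearest neighbors whose convex hull contains the test point. They showed that enclosure bounds the estimation variance, and that $2d+1$ neighbors suffice on average in a large sample symmetric about the test point. We ask how far these results extend to finite samples. Let the test point and $n$ training points be independent draws from any log-concave density on $\mathbb R^d$, with Euclidean distance. We prove that, with probability $1-O(1/d)$, enclosure either is impossible or takes more than $\exp(cdn^{-2/d})$ nearest neighbors. Polynomial size therefore requires $d^{d/2-o(d)}$ samples. For $n\ge C^d$, the standard Gaussian attains the bound up to the constant $c$ and a factor $O(d)$. With identity covariance, $d^{d+o(d)}$ samples bring the size down to $(2+o(1))d$, and the cube needs that many. In contrast, $O(d^2)$ neighbors give the variance bound with high probability for every log-concave density, and this order is optimal.

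**Index Terms**—Convex hull, curse of dimensionality, enclosing neighborhood, half-space depth, local linear regression, log-concave density.

LOCAL regression needs a rule for deciding which training points are near a test point. Gupta, Garcia, and Chin [1] gave a rule with no parameter to tune: add nearest neighbors (NNs) until their convex hull contains the test point. Two theorems support this *enclosing k-NN* neighborhood. The first says that enclosure keeps the variance of the least-squares estimate at or below the noise variance. The second says that the expected size tends to $2d+1$ when the training distribution is symmetric about the test point.

Symmetry is offered in [1] as a model of dense sampling, since a smooth density looks uniform at small scales. The authors also caution that in high dimension the test point may lie outside the hull of the whole training set. For the Gaussian and the cube, exponentially many samples remove that obstacle. One might then expect a small enclosing k-NN neighborhood.

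We show that this expectation fails for every log-concave density. The nearest neighbors continue to lie on one side of the test point until the sample size is superexponential, and we find the best possible trade-off between sample size and neighborhood size.

Section I fixes the model. Section II reviews earlier bounds and states the main theorem. Section III gives matching examples, and Section IV obtains the variance guarantee without enclosure. A discussion follows in Section V, and the appendices contain the proofs.

## I. LOCAL LINEAR REGRESSION AND THE SAMPLING MODEL

The test point $g$ and the training set $\mathcal X=\{x_1,\dots,x_n\}$ are drawn independently from a distribution $\mu$ with a log-concave density $p$ on $\mathbb R^d$, $d\ge2$. Examples are nondegenerate Gaussians and uniform distributions on convex bodies. The letters $c,C$ denote positive absolute constants that may change between occurrences.

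Let $\mathcal J_g(k)$ be the $k$ training points nearest to $g$ in Euclidean distance, and put

$$K=\min\{k\le n: g\in\operatorname{conv}\mathcal J_g(k)\},$$

with $K=\infty$ if $g\notin\operatorname{conv}\mathcal X$. When finite, $K$ is the size of the enclosing k-NN neighborhood. Almost surely $K\ge d+1$.

Suppose the responses carry independent noise of variance $\sigma^2$. Given the inputs, the least-squares affine fit on $\mathcal J_g(k)$, $k>d$, has variance $\sigma^2V_k$ at $g$. With $\tilde x=(x,1)$ and sums taken over $\mathcal J_g(k)$,

$$V_k=\tilde g^T\Big(\sum\tilde x_i\tilde x_i^T\Big)^{-1}\tilde g=\Big(\min_{\ell\text{ affine},\ \ell(g)=1}\sum\ell(x_i)^2\Big)^{-1}.\tag{1}$$

In this notation, [1, Theorem 1] states that $V_k\le1$ whenever $k\ge K$.

## II. A LOWER BOUND FOR ENCLOSING NEIGHBORHOODS

The value $2d+1$ comes from Wendel's formula [2]. It says that $k$ independent points from a density symmetric about $g$ enclose $g$ with probability

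$$\Pr\{\operatorname{Bin}(k-1,1/2)\ge d\}.\tag{2}$$

Wagner and Welzl [3] proved that (2) is an upper bound for every density. Hayakawa, Lyons, and Oberhauser [4] related the number of points needed for enclosure to half-space depth.

Other work concerns the hull of the entire sample. Dyer, Füredi, and McDiarmid [5] found an exponential threshold for the cube, and Balestriero, Pesenti, and LeCun [6] discussed what such thresholds mean for learning. Extending [7], Brazitikos, Giannopoulos, and Pafis [8] treated all log-concave densities. Together with the slicing theorem of Klartag and Lehec [9], their result shows that $K=\infty$ with high probability when $n\le e^{cd}$. Some distributions need more: the threshold for the ball is $d^{d/2+o(d)}$ (see [8]).

Beyond the exponential range, the best lower bound on $K$ that we know of for the whole class is the value near $2d$ implied by [3]. The following theorem fills this range.

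**Theorem 1 (Finite-Sample Size of Enclosing k-NN):** For every log-concave density on $\mathbb R^d$ and every $n\ge1$,

$$\Pr\{K\le\exp(c\,d\,n^{-2/d})\}\le C/d.$$

See Appendix A for the proof. If $n=a^d$ for any fixed $a>1$, the theorem forces $K$ to be at least exponential in $d$. If $K\le d^a$ with probability bounded away from zero, then for large $d$

$$n\ge\Big(\frac{cd}{a\log d}\Big)^{d/2}.$$

The covariance is unrestricted. Hence the theorem also holds for every fixed Mahalanobis distance, and no fixed rescaling of the features avoids it.

The theorem constrains the other neighborhoods of [1] as well. Any subset of $\mathcal X$ that encloses $g$ contains a point whose distance rank is at least $K$. When $g\in\operatorname{conv}\mathcal X$, the natural neighbors thus reach that rank, and the natural neighbors inclusive number at least $K$.

The proof replaces the ball around $g$ by a Gaussian weight, as in stochastic localization [10], and then separates two cases. If $\mu$ is thin at the scale of the weight, we apply the volume estimate used in [8] locally. Otherwise, we view $g$ and a neighbor from their midpoint, where their roles are symmetric, and construct a separating direction. This step borrows from the use of Macbeath regions [11] and from forward-backward arguments for reversible processes [12].

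## III. ATTAINABLE SIZES

### A. The Best Case

Theorem 1 has the correct dependence on $n$ and $d$.

**Theorem 2 (Gaussian Samples):** If $\mu$ is the standard Gaussian and $n\ge C^d$, then

$$\Pr\{K>Cd\exp(C\,d\,n^{-2/d})\}\le Ce^{-cd}.$$

For such samples, $\log K$ has order $\log d+dn^{-2/d}$ with high probability. No log-concave density gives a smaller order.

### B. Onset of the Asymptotic Size

We next locate the sample size at which the estimate of [1] becomes accurate.

**Theorem 3:** In (a) and (b), let $d\to\infty$, with $n$ and $\mu$ depending on $d$.

(a) For the standard Gaussian, $K/d\to2$ in probability if $n^{2/d}/d\to\infty$.

(b) For any log-concave densities with identity covariance, $K/d\to2$ in probability if $n^{1/d}/d\to\infty$.

(c) For the uniform distribution on a cube and every $n$,
$$\Pr\{K\le\exp(c\,d\,n^{-1/d})\}\le C/d.$$

Appendix B proves Theorems 2 and 3. For whitened log-concave data, the required sample size therefore lies between $d^{d/2-o(d)}$ and $d^{d+o(d)}$. The Gaussian attains the lower end and the cube the upper end.

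## IV. BOUNDED VARIANCE WITHOUT ENCLOSURE

Enclosure was introduced to control variance, but it is not the only way to do so. Holzmann and Meister [13] obtained moment bounds for fits on a fixed number of neighbors. They work away from the boundary, with densities bounded above and below and constants that depend on $d$. The small-ball method [14] gives a high-probability bound that is uniform over log-concave densities.

**Theorem 4:** (a) For every log-concave density and all $Cd\le k\le n$,
$$\Pr\{V_k\le1600\,d^2/k\}\ge1-2e^{-d}.$$

(b) For the uniform distribution on a ball, with $n=4^d$ and $d<k=o(d^2)$, $V_k\to\infty$ in probability.

The argument appears in Appendix C. Consider standard Gaussian data with $n=a^d$, for a large fixed $a$ and large $d$. With high probability the test point lies in the hull, and enclosing it takes exponentially many nearest neighbors. Yet $1600d^2$ of them already give variance at most $\sigma^2$.

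## V. DISCUSSION

For log-concave data, the size estimate of [1] cannot be extended below $d^{d/2-o(d)}$ samples. Its variance bound, on the other hand, holds with high probability for neighborhoods that can be exponentially smaller than enclosure requires. This suggests stopping at the first $k$ with $V_k\le1$. That rule has no tuning parameter, keeps the variance guarantee, and never stops later than $K$.

Our constants are not explicit, so the lower bound does not bear on the three-dimensional color experiments of [1]. It also concerns exact enclosure and a fixed quadratic metric. We do not treat enclosure up to a tolerance, other norms, or metrics that vary with the test point.

## APPENDIX A
## PROOF OF THEOREM 1

For a probability measure $\nu$, let $\operatorname{dep}_\nu(y)$ be the infimum of the masses of closed half-spaces with $y$ on their boundary. Define

$$I_\nu(y)=-\log\inf_\theta\int e^{\langle\theta,x-y\rangle}d\nu(x)\ \ge0.$$

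Markov's inequality gives $\operatorname{dep}_\nu\le e^{-I_\nu}$.

Marginals and convolutions of log-concave functions are log-concave [15]. We use three further facts about a distribution $\nu$ with log-concave density $f$ and covariance $\Sigma_\nu$.

First, the slicing theorem [9] gives an absolute constant $L$, valid in every dimension, with

$$\sup f\le L^d(\det\Sigma_\nu)^{-1/2}.\tag{3}$$

Second, if $\nu$ is centered, then $\nu\{|\Sigma_\nu^{-1/2}x|^2>C_0d\}\le e^{-\sqrt d}$ for an absolute constant $C_0$ [16].

Third, for $2\le s\le d$, the set $\{I_\nu\le s\}$ has volume at most $(Cs/d)^{d/2}(\det\Sigma_\nu)^{1/2}$. This is Paouris's bound for centroid bodies, in the form given by [8, Theorem 2.1 and Propositions 2.2–2.3]. With (3), it yields

$$\operatorname{vol}\{I_\nu\le s\}\le(C_1s/d)^{d/2}/\sup f.\tag{4}$$

Assume that $\mu$ is centered, with covariance $\Sigma$. Put $P=\sup p$ and

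$$T=\{g:\ p(g)\ge e^{-4d}P,\ \ |\Sigma^{-1/2}g|^2\le C_0d\}.$$

Since $\sqrt{p(x)p(y)}\le p((x+y)/2)$, we have $\int\sqrt{Pp}\le2^d$. Hence $\mu\{p<e^{-4d}P\}\le e^{-2d}2^d\le e^{-d}$, and $\mu(T^c)\le e^{-d}+e^{-\sqrt d}$.

If $p(g)\ge e^{-4d}P$ and $0<\delta<1$, log-concavity gives $p((1-\delta)x+\delta g)\ge e^{-4\delta d}p(x)$. So for every measurable set $S$,

$$\mu((1-\delta)S+\delta g)\ge(1-\delta)^de^{-4\delta d}\mu(S).\tag{5}$$

At $\delta=1/2$ the factor is at least $e^{-3d}$.

For $\gamma>0$, define

$$Z_\gamma(g)=\int e^{-\gamma|x-g|^2/2}d\mu(x),\qquad d\nu_g(x)=\frac{e^{-\gamma|x-g|^2/2}}{Z_\gamma(g)}\,d\mu(x).$$

**Lemma 1:** There is an absolute constant $M$ such that, for all $\gamma>0$, $1/d\le\tau\le1/3$, and $t=\tau d$,

$$\mu\{g\in T:\ Z_\gamma(g)\ge(M\tau)^{d/2},\ \operatorname{dep}_{\nu_g}(g)>3e^{-t}\}\le2e^{-t}.$$

*Proof of Lemma 1:* Write $Z=Z_\gamma$ and $I_g=I_{\nu_g}$. Set

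$$r=\sqrt{t/\gamma},\qquad Q=\sup_y\mu(B(y,r/2)),\qquad A=3C_1e^{16}.$$

Among the points of $T$ with $Z(g)\ge(M\tau)^{d/2}$, let $T_1$ contain those with $Q\ge(A\tau)^{d/2}Z(g)$, and let $T_2$ contain the rest. We show that the exceptional points in each part have measure at most $e^{-t}$.

*1) The part $T_1$.* Let $\Lambda(\theta)=\log\int e^{\langle\theta,x\rangle-\gamma|x|^2/2}d\mu$, with Legendre transform $\Lambda^*$. Then $I_g(y)=\Lambda^*(y)+\Lambda(\gamma g)-\gamma\langle g,y\rangle$, and so

$$I_g(y)+I_y(g)=I_g(g)+I_y(y)+\gamma|g-y|^2.\tag{6}$$

All exceptional points of $T_1$ lie in $G=\{g\in T_1:I_g(g)\le t\}$. Suppose $g_1,\dots,g_N\in G$ have pairwise distances greater than $r$. For each $y$, the balls $B((y+g_i)/2,r/4)$ are disjoint. By (5), each has mass at least $e^{-3d}\mu(B(y,r/2))$. Thus $N\le e^{3d}/Q$.

Take a maximal such family. Every $y\in G$ is within distance $r$ of some $g_i$, and (6) then gives $I_{g_i}(y)\le3t$. The density of $\nu_{g_i}$ at $g_i$ is at least $e^{-4d}P/Z(g_i)$. By (4) and the definition of $T_1$,

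$$\mu(G)\le P\sum_i\operatorname{vol}\{I_{g_i}\le3t\}\le\sum_ie^{4d}(3C_1\tau)^{d/2}Z(g_i)\le e^{7d}(3C_1/A)^{d/2}=e^{-d}.$$

*2) Near and far points for $g\in T_2$.* Assume $T_2$ is nonempty, and put

$$H=(\mathrm{Id}+\gamma\Sigma)^{-1/2},\quad h=(\det H)^{1/d},\quad C_2=(\sqrt{C_0}+2)^2,\quad b=4\sqrt{C_2\tau}.$$

The function $(\gamma/2\pi)^{d/2}Z$ is a log-concave density with covariance $\Sigma+\gamma^{-1}\mathrm{Id}$. So (3) gives $Z\le(2\pi L^2)^{d/2}h^d$. Since $Z\ge(M\tau)^{d/2}$ on $T_2$,

$$b/h\le4\sqrt{2\pi L^2C_2/M}.$$

Fix $M$ large enough that this forces $16Ab/h\le e^{-2}$.

Call $x$ *near* if it lies in the ellipsoid

$$S_g=\{x:\gamma\langle H(x-g),x-g\rangle\le bd\}.$$

Because $H\preceq\mathrm{Id}$ and $b\ge\tau$, the set $S_g+B(0,r/2)$ lies in $S_g$ dilated by 2 about $g$. Integrating $\mu(B(y,r/2))\le Q$ over this set gives

$$\mu(S_g)\le Q\,\frac{2^d\operatorname{vol}S_g}{\operatorname{vol}B(0,r/2)}=Q\Big(\frac{16b}{h\tau}\Big)^{d/2}.$$

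For $g\in T_2$ it follows that $\nu_g(S_g)\le\mu(S_g)/Z(g)\le(16Ab/h)^{d/2}\le e^{-d}$.

Call $x$ *far* if $\gamma|x-g|^2>16d$. Applying (5) with $\delta=1/2$ to the level sets of the weight gives

$$Z(g)\ge e^{-3d}\int e^{-\gamma|x-g|^2/8}d\mu(x).$$

That is, $\int e^{3\gamma|x-g|^2/8}d\nu_g\le e^{3d}$. By Markov's inequality, the far points have $\nu_g$-mass at most $e^{-3d}$.

*3) A separating direction for $g\in T_2$.* The function $W=-\log Z$ is smooth and convex. Set $a=b/(2C_2)$ and

$$\theta_g=\nabla W(g)+2a\gamma Hg.$$

Let $E_g$ be the set of $x$ that are neither near nor far and satisfy $\langle\theta_g,x-g\rangle\ge0$. By step 2,

$$\operatorname{dep}_{\nu_g}(g)\le\nu_g(E_g)+2e^{-d}.\tag{7}$$

Write $m=(x+g)/2$ and $u=(x-g)/2$. For $x\in E_g$ we have $\gamma\langle Hu,u\rangle>bd/4$ and $\gamma|u|^2\le4d$. Since $\gamma H^2\preceq\Sigma^{-1}$, we also have

$$\sqrt\gamma\,|Hm|\le|\Sigma^{-1/2}g|+\sqrt\gamma\,|u|\le\sqrt{C_2d}.$$

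Convexity of $W$ and the identity $g=m-u$ give

$$0\le\langle\theta_g,u\rangle\le W(m)-W(g)+2a\gamma\langle Hm,u\rangle-abd/2.$$

This bounds the factor $1/Z(g)=e^{W(g)}$ in the definition of $\nu_g$. Therefore

$$\int_{T_2}\nu_g(E_g)\,d\mu(g)\le e^{-abd/2}\int_{\gamma|Hm|^2\le C_2d}e^{2a\gamma\langle Hm,u\rangle}\,d\pi,\tag{8}$$

where $d\pi=e^{W(m)-2\gamma|u|^2}d\mu(g)\,d\mu(x)$. The total mass of $\pi$ is at most 1. Indeed, $e^{W(m)}\le(e^{W(g)}+e^{W(x)})/2$, and replacing $e^{W(m)}$ by either $e^{W(g)}$ or $e^{W(x)}$ gives mass exactly 1.

For fixed $m$, the density of $u$ under $\pi$ is proportional to $e^{-2\gamma|u|^2}\varphi(u)$, where $\varphi(u)=p(m-u)p(m+u)$ is even and log-concave. The convolution of $\varphi$ with a centered Gaussian is even and log-concave, so it is largest at the origin. Hence, for every vector $\xi$,

$$\int e^{\langle\xi,u\rangle-2\gamma|u|^2}\varphi\,du=e^{|\xi|^2/(8\gamma)}\int e^{-2\gamma|u-\xi/(4\gamma)|^2}\varphi\,du\le e^{|\xi|^2/(8\gamma)}\int e^{-2\gamma|u|^2}\varphi\,du.$$

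Take $\xi=2a\gamma Hm$. The right side of (8) is then at most

$$\exp(-abd/2+a^2C_2d/2)=\exp(-b^2d/(8C_2))=e^{-2t}.$$

By Markov's inequality, $\nu_g(E_g)\le e^{-t}$ on $T_2$ outside a set of measure $e^{-t}$. With (7), this proves the lemma. ∎

The next lemma returns from Gaussian weights to balls. Let $\lambda$ be the largest eigenvalue of $\Sigma$.

**Lemma 2:** Let $g\in T$, and let $B$ be a ball centered at $g$ with $\mu(B)=q\in(0,1/4]$. There is a $\gamma_0$ with $c/d\le\gamma_0\lambda\le Ce^{16d}/q^2$ such that, for every $\gamma\in[\gamma_0,(1+1/d)\gamma_0]$ and every measurable $S$,

$$Z_\gamma(g)\ge qe^{-8d},\qquad\mu(S\cap B)\le Cq\,(d+\log(1/q))\,\nu_g(S).$$

*Proof of Lemma 2:* The function $F(s)=\mu\{|x-g|^2/2\le s\}$ is positive for $s>0$. It is log-concave, because $\{(x,s):|x-g|^2/2\le s\}$ is convex. Let $s_0$ correspond to $B$, and let $\gamma_0$ be a supergradient of $\log F$ at $s_0$. Then

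$$F(s)\le qe^{\gamma_0(s-s_0)},\tag{9}$$

and $\gamma_0>0$ because $F\to1$. By (5), $F(s_0/4)\ge e^{-3d}q$, so (9) gives $\gamma_0s_0\le4d$. Hence $Z_\gamma(g)\ge qe^{-\gamma s_0}\ge qe^{-8d}$.

Next, $Z_{\gamma_0}(g)=\int_0^\infty\gamma_0e^{-\gamma_0s}F(s)\,ds$. Use (9) up to $s_0+\gamma_0^{-1}\log(1/q)$, and $F\le1$ beyond that point. This gives

$$e^{\gamma_0s_0}Z_{\gamma_0}(g)\le q\,(4d+\log(1/q)+1).$$

Replacing $\gamma_0$ by $\gamma$ multiplies the left side by at most $e^4$. The second claim follows from $\mu(S\cap B)\le e^{\gamma s_0}Z_\gamma(g)\nu_g(S)$.

It remains to locate $\gamma_0$. Since $\int|x-g|^2d\mu\le s_1:=(1+C_0)d\lambda$, we have $F(s_1)\ge1/2$. Then (9) gives $\gamma_0s_1\ge\log2$. Applying (3) to the one-dimensional marginal along a top eigenvector of $\Sigma$ gives $Z_{\gamma_0}(g)\le C(\gamma_0\lambda)^{-1/2}$. Comparing this with $Z_{\gamma_0}(g)\ge qe^{-8d}$ gives the upper bound. ∎

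We now prove the theorem. Put

$$\tau=c_1n^{-2/d},\quad c_1=\min\{1/3,\ e^{-16}/M,\ e^{-2}/C_1\},\quad t=\tau d,\quad k=\lfloor e^{t/10}\rfloor.$$

It suffices to show that $\Pr\{K\le k\}\le C/d$. If $k\le d$, the probability is zero. So assume $k>d$, which implies $t\ge10\log d$ and $n\le d^d$.

Suppose first that $n<8k$. By (4), $\mu\{I_\mu\le t\}\le e^{-d}$. Every other $g$ lies on the boundary of a closed half-space of mass at most $e^{-t}$. Enclosure requires a training point in that half-space. Thus $\Pr\{K<\infty\}\le e^{-d}+8ke^{-t}\le C/d$.

Now suppose that $n\ge8k$, and put $q=2k/n$. The range of $\gamma_0$ in Lemma 2 is covered by a geometric grid with ratio $1+1/d$ and at most $Cd^3$ points. Discard $T^c$ and the exceptional sets of Lemma 1 for all grid values. The discarded set has measure at most $e^{-d}+e^{-\sqrt d}+Cd^3e^{-t}\le C/d$.

Fix a remaining $g$, let $B$ be the ball about $g$ of mass $q$, and choose a grid value $\gamma$ as in Lemma 2. Then

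$$Z_\gamma(g)\ge e^{-8d}/n\ge(M\tau)^{d/2},$$

so $\operatorname{dep}_{\nu_g}(g)\le3e^{-t}$. By Lemma 2, some closed half-space $\mathcal H$ with $g$ on its boundary satisfies $\mu(\mathcal H\cap B)\le Cd^2qe^{-t}$.

The probability that $\mathcal H\cap B$ contains a training point is at most $Cd^2ke^{-t}$. The probability that $B$ contains fewer than $k$ training points is at most $e^{-k/4}$, by Chernoff's bound. Both are at most $C/d$. If neither event occurs, $\mathcal J_g(k)$ lies in the open half-space complementary to $\mathcal H$, and $K>k$. ∎

## APPENDIX B
## PROOFS OF THEOREMS 2 AND 3

For a ball $B$ centered at $g$, write $\mu_s(B)=\int_B\min\{p(x),p(2g-x)\}\,dx$. As in [11], we apply Wendel's formula to this symmetric part.

**Lemma 3:** If $0<\varepsilon\le1$ and $n\mu_s(B)\ge(2+\varepsilon)d$, then
$$\Pr\{K>(1+\varepsilon)n\mu(B)\mid g\}\le Ce^{-c\varepsilon^2d}.$$

*Proof of Lemma 3:* Mark each training point $x\in B$ independently with probability $\min\{1,p(2g-x)/p(x)\}$. Chernoff's bounds show that, outside probability $Ce^{-c\varepsilon^2d}$, at least $(2+\varepsilon/2)d$ points are marked and $B$ contains at most $(1+\varepsilon)n\mu(B)$ points. Given their number, the marked points are independent draws from a density symmetric about $g$. By (2), that many points enclose $g$ outside probability $Ce^{-c\varepsilon^2d}$. ∎

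*Proof of Theorem 2:* Outside probability $e^{-cd}$ we have $|g|^2\le2d$. Fix such a $g$, and let $B=B(g,R)$.

For $R\le\sqrt d$, the density is at least $C^{-d}$ on $B$, so $\mu_s(B)\ge(cR/\sqrt d)^d$. If $n\ge C^d$ and $0<\varepsilon\le1$, we can therefore choose $R\le R_0:=C\sqrt d\,n^{-1/d}$ with $n\mu_s(B)=(2+\varepsilon)d$.

Let $v$ have density proportional to $e^{-|v|^2/2}$ on $|v|\le R$. Rotation invariance gives $E\langle g,v\rangle^2\le2R^2$ and $Ee^{-\langle g,v\rangle}\le e^{|g|^2R^2/(2d)}\le e^{R^2}$. By Jensen's inequality in the denominator,

$$\frac{\mu(B)}{\mu_s(B)}=\frac{Ee^{-\langle g,v\rangle}}{Ee^{-|\langle g,v\rangle|}}\le e^{R^2+2R}.$$

Lemma 3 now shows that, outside probability $Ce^{-c\varepsilon^2d}$,

$$K\le(1+\varepsilon)(2+\varepsilon)\,d\,e^{R_0^2+2R_0}.\tag{10}$$

Take $\varepsilon=1$ and use $2R_0\le1+R_0^2$. ∎

*Proof of Theorem 3(a):* Given $g$ and the distance to its $(k+1)$st neighbor, the first $k$ neighbors, in random order, are independent draws from $\mu$ conditioned on a ball. By [3], $\Pr\{K\le k\}$ is at most (2). So $\Pr\{K\le(2-\varepsilon)d\}\to0$ for any densities. The upper bound follows from (10), since $R_0\to0$. ∎

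*Proof of Theorem 3(b):* Only the upper bound remains. Center $\mu$, and let $v$ be uniform in the unit ball. We first derive the standard perimeter estimate

$$E_v\int|p(x+\rho v)-p(x)|\,dx\le C\sqrt d\,\rho.\tag{11}$$

By Gaussian smoothing, rescaling, and convergence in $L^1$, we may assume for this purpose that $p=e^{-U}$ is smooth and positive. A centered log-concave density with identity covariance satisfies $p\ge e^{-Cd}P$ on $B(0,1/9)$ [17, Theorem 5.14]. Apply the inequality $U(y)\ge U(x)+\langle\nabla U(x),y-x\rangle$ at the point $y$ of norm $1/9$ in the direction of $\nabla U(x)$. It gives

$$|\nabla U(x)|/9\le\langle\nabla U(x),x\rangle+Cd.$$

Since $\int\langle\nabla U,x\rangle p\,dx=d$, we obtain $\int|\nabla p|\le Cd$. Now (11) follows from $E_v|\langle\nabla p,v\rangle|\le|\nabla p|/\sqrt d$.

Fix $0<\varepsilon\le1$, and choose the ball $B$ about $g$ with $np(g)\operatorname{vol}B=(2+2\varepsilon)d$. At least half the mass lies in $B(0,\sqrt{2d})$, so $P\ge C^{-d}$. When $p(g)\ge e^{-4d}P$, the radius of $B$ is therefore at most $R_0:=C\sqrt d\,n^{-1/d}$. Define

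$$\Delta(g)=\sup_{0<R\le R_0}E_v|p(g+Rv)-p(g)|.$$

The supremum over multiples of $R_0/J$ is at most

$$\sum_{j=1}^JE_v|p(g+jR_0v/J)-p(g+(j-1)R_0v/J)|.$$

By (11), the Lebesgue integral of this sum over $g$ is at most $C\sqrt dR_0$. The average defining $\Delta$ is continuous in $R>0$. Letting $J\to\infty$ through powers of 2 gives

$$\int\Delta(g)\,dg\le Cdn^{-1/d}\to0.$$

Thus $\Delta(g)/p(g)\to0$ in probability. It follows that both $n\mu(B)/d$ and $n\mu_s(B)/d$ tend to $2+2\varepsilon$ in probability. Apply Lemma 3, and let $\varepsilon\to0$. ∎

*Proof of Theorem 3(c):* Take the cube $[-1/2,1/2]^d$. Suppose $Z_\gamma(g)\ge e^{-8d}/n$. Since $Z_\gamma(g)\le(2\pi/\gamma)^{d/2}$, we have $\gamma^{-1/2}\ge w:=e^{-9}n^{-1/d}$.

The measure $\nu_g$ is a product. Each factor has normalizing constant at least $we^{-1/2}$, and hence density at most $2/w$. If $g_j$ is within $w/15$ of an endpoint, choose $\theta_j=\pm15/w$, pointing toward that endpoint. The expectation of $e^{\theta_j(x_j-g_j)}$ is then at most

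$$(2/w)\cdot e\cdot(w/15)<1/e.$$

Set the other $\theta_j$ to zero. This shows that $I_{\nu_g}(g)$ is at least the number of such coordinates. The same bound holds for $I_\mu(g)$.

That number does not depend on $\gamma$, and it is binomial with mean $2t$, where $t=dw/15$. It exceeds $t$ outside probability $e^{-t/4}$. Repeat the final argument of Appendix A with this $t$, using the present bounds in place of Lemma 1 and (4). Again $k>d$ implies $t\ge10\log d$ and $n\le d^d$, so every error term is at most $C/d$. ∎

## APPENDIX C
## PROOF OF THEOREM 4

*(a)* Outside probability $e^{-d}$ we have $p(g)\ge e^{-4d}P$. Condition on such a $g$ and on the ball $B$ that reaches its $(k+1)$st neighbor. If $k=n$, take $B=\mathbb R^d$. The $k$ neighbors are independent draws from $\nu=\mu(\cdot\mid B)$.

Let $\ell$ be affine with $\ell(g)=1$. Put $\delta=1/(10d)$ and $S=\{x\in B:|\ell(x)|\le\delta/2\}$. The set $(1-\delta)S+\delta g$ lies in $B$, and $\ell>\delta/2$ on it, so it is disjoint from $S$. By (5), its $\nu$-mass is at least $0.9e^{-0.4}\nu(S)\ge\nu(S)/2$. Hence $\nu(S)\le2/3$.

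Slabs have VC dimension $O(d)$. For $k\ge Cd$, the Vapnik–Chervonenkis inequality [18, Ch. 12] shows that, outside probability $e^{-d}$, every slab has empirical frequency within $1/12$ of its mass. On this event, for every such $\ell$, at least $k/4$ neighbors have $|\ell(x_i)|>\delta/2$. Therefore $\sum\ell(x_i)^2\ge k/(1600d^2)$, and (1) completes the proof.

*(b)* For $g$ in the unit ball and $R\le2$, we have $(R/2)^d\le\mu(B(g,R))\le R^d$. With $n=4^d$, it follows that with probability tending to one the $(k+1)$st neighbor is at a distance $R\in[1/5,3/5]$. Also $|g|\ge0.99$ with probability tending to one. Condition on such $g$ and $R$.

The neighbors are uniform on the intersection of two balls. The coordinate $z=\langle x,g\rangle/|g|$ therefore has density proportional to $\psi(z)_+^{(d-1)/2}$, where

$$\psi(z)=\min\{1-z^2,\ R^2-(z-|g|)^2\}.$$

The two expressions agree at $z_0=(1+|g|^2-R^2)/(2|g|)$, and $0.8\le z_0\le|g|-0.01$. Consequently $0.01\le\psi(z_0)\le1$, and for $z\in[-1,1]$,

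$$\psi(z_0)-4|z-z_0|\le\psi(z)\le\psi(z_0)-0.02|z-z_0|.$$

Relative to its value at $z_0$, the density of $z$ is thus at most $e^{-cd|z-z_0|}$ everywhere, and at least $c$ when $|z-z_0|\le c/d$. Hence $E(z-z_0)^2\le C/d^2$.

The affine function $\ell(x)=(z-z_0)/(|g|-z_0)$ has $\ell(g)=1$. By (1),

$$E[1/V_k\mid g,R]\le Ck/d^2\to0,$$

and so $V_k\to\infty$ in probability. ∎
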